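\documentclass[aps,prb,onecolumn,amsmath,amsfonts]{revtex4-1}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{L\'evy amplitude versus fractal dimension in quantum diffusion:\protect\\
a lower bound and a matching example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For critical power-law random matrices of small bandwidth $b$, the virial expansion gives a fractal dimension of order $b$ and a L\'evy tail $At/r^{2d}$ of the averaged wave packet, with $A$ of order $b^2$. We prove that this quadratic relation is extremal. Consider any lattice Hamiltonian whose energy at the initial site is an independent random variable with a bounded density. If the time- and disorder-averaged packet in an energy window is bounded by $At/r^{2d}$, then $A$ is at least a constant times the square of the decay exponent of the return probability. A Gaussian ensemble, which is not translation invariant, attains this bound up to a constant factor for arbitrarily small exponents. Conversely, a L\'evy tail that carries a fixed fraction of the packet forces a positive information dimension of the local spectrum. If all on-site energies are random in the above sense, there is no nonzero one-parameter scaling limit with walk dimension larger than $d$, in contrast with classical walks on fractals.
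\end{abstract}

\maketitle

\section{Introduction}

A wave packet built from multifractal states \cite{EM} is expected to have a self-similar averaged profile $r^{-d}S(r^d/t)$. Its return probability is expected to decay as $t^{-d_2/d}$, where $d_2$ is the correlation dimension \cite{Chalker}. Kravtsov, Yevtushenko, Snajberk and Cuevas (KYSC) \cite{KYSC} computed this profile for the critical power-law banded matrices \cite{MFDQS} in $d=1$, to first order of the virial expansion in the bandwidth $b\ll1$. Their normalized profile is of order $b/r$ for $r\ll bt$. At larger distances it approaches from below the L\'evy law
\begin{equation}\label{levy}
 A\,t/r^{2d},\qquad A=\pi\rho_0b^2,
\end{equation}
where $\rho_0$ is the density of states. Eliminating $b$ from their formulas gives
\begin{equation}\label{virial}
 \rho_0A=\tfrac14\,d_2^2\quad\text{(orthogonal class)},\qquad
 \rho_0A=\tfrac{2}{\pi^2}\,d_2^2\quad\text{(unitary class)}.
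\end{equation}
KYSC concluded that multifractality and L\'evy flights are inseparable for $r^{-d}$ hopping. They also matched the profile with that of the classical hierarchical walks of Wegner and Grossmann \cite{WG}, with the walk dimension $d_w$ in the role of $d$.

Equation~(\ref{virial}) comes from counting resonant pairs \cite{Levitov} in one model. Could another Hamiltonian produce the same $d_2$ with a much smaller $A$? We show that it cannot. If the energy of the initial site is random with a bounded density, then for arbitrary hopping
\begin{equation}\label{intro-main}
 A\ \ge\ \mathrm{const}\,(d_2/d)^2 .
\end{equation}
Here $d_2/d$ is defined by the return probability, and the \emph{L\'evy amplitude} $A$ is the smallest constant for which $At/r^{2d}$ bounds the averaged packet at large times (Theorem~\ref{t:main}). The bound is optimal up to a constant factor (Theorem~\ref{t:example}), and it has a converse (Theorem~\ref{t:converse}). A related inequality, which compares the packet at two times, shows that the classical analogy does not extend to $d_w>d$.

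The closest rigorous results are the bounds of Guarneri, Combes and Last \cite{GCL}: a spectral measure of dimension $\alpha$ forces spreading to distances $t^{\alpha/d}$. For strong multifractality $\alpha$ is small, so these bounds say nothing about the region $r^d\sim t$. Theorem~\ref{t:main} reaches that region for every $\alpha>0$, and $\alpha$ enters only through prefactors. The improvement proposed in Ref.~\onlinecite{KKKG} and the related theorem of Kiselev and Last \cite{KL} require information on the decay of eigenfunctions, which we do not need. For Anderson-type Schr\"odinger operators, Germinet and Klein \cite{GK} proved that the transport exponent of high moments is either zero or at least $1/(2d)$; this does not give the weight of the moving part of the packet. Power-law matrices of large bandwidth are treated rigorously in Ref.~\onlinecite{FYY}, and the two power laws of the profile are joined phenomenologically in Ref.~\onlinecite{CLG}. I know of no earlier inequality of the form (\ref{intro-main}).

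Section~II sets up the notation and the basic identities. Section~III compares the packet at two times. Section~IV bounds the growth of the spectral entropy from both sides, and Section~V derives Eq.~(\ref{intro-main}) and its converse. Section~VI constructs the matching ensemble. Section~VII deals with the classical analogy, and Section~VIII lists the results and their limits.

\section{Removal of the initial site}

Let $H$ be a random self-adjoint operator on $\ell^2(\mathbb Z^d)$ whose domain contains the initial state $\delta_0$. Brackets $\langle\cdot\rangle$ denote the disorder average and $(\cdot,\cdot)$ the scalar product. We always assume:
\begin{itemize}
\item[(A)] $V=H_{00}$ is independent of $H-V|0\rangle\langle0|$ and has a probability density bounded by $\rho$.
\end{itemize}
The rest of $H$ is arbitrary and may be deterministic. Where stated, we use the stronger assumption:
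\begin{itemize}
\item[(B)] The property (A) holds at every site.
\end{itemize}
The Anderson model with a bounded single-site density and the ensemble of KYSC satisfy (B).

For $z=E+i\eta$ with $\eta>0$, put $G(z)=(H-z)^{-1}$ and $F=G_{00}$. Let $\mu$ be the spectral measure of $\delta_0$. The local density of states is
\[
 u(z)=\pi^{-1}\im F(z)=(\Pi_\eta*\mu)(E),\qquad \Pi_\eta(x)=\frac{\eta}{\pi(x^2+\eta^2)} .
\]
We study the density correlation function at the imaginary frequency $2i\eta$,
\begin{equation}\label{D}
 \cD_r(z)=\frac{\eta}{2\pi}\big\langle|G_{r0}(z)|^2+|G_{r0}(\bar z)|^2\big\rangle,
 \qquad \sum_r\cD_r(z)=\langle u(z)\rangle .
\end{equation}
The two terms have the same average in the orthogonal and unitary ensembles. By Plancherel's theorem,
\begin{equation}\label{P}
 P_r(\eta):=\int\cD_r(E+i\eta)\,dE=\eta\int_{-\infty}^{\infty}e^{-2\eta|t|}\big\langle|(e^{-itH})_{r0}|^2\big\rangle\,dt .
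\end{equation}
Thus $\cD_r$ is the energy-resolved packet averaged over the time $T=1/(2\eta)$. A subscript $\Lambda$ in place of $r$ means the sum over $r\in\Lambda$.

Let $H^\circ$ be $H$ with the site $0$ removed, and let $v=H\delta_0-V\delta_0$. Let $R(z)=(H^\circ-z)^{-1}$, extended by zero on $\delta_0$. Define
\begin{equation}\label{N}
 \psi_z=\delta_0-R(z)v,\qquad N(z)=\|\psi_z\|^2=1+\int\frac{d\nu(\varepsilon)}{|\varepsilon-z|^2},\qquad
 q_z(r)=\frac{|\psi_z(r)|^2}{N(z)},
\end{equation}
where $\nu$ is the spectral measure of $v$ for $H^\circ$. These objects do not depend on $V$, and $N(\bar z)=N(z)$. The Schur formula gives
\[
 G(z)\delta_0=F(z)\psi_z,\qquad F(z)=\frac1{V-z-(v,R(z)v)} .
\]
The denominator has imaginary part $-\eta N(z)$. Hence
\begin{equation}\label{ident}
 \cD_r(z)=\tfrac12\big\langle u(z)\,[q_z(r)+q_{\bar z}(r)]\big\rangle,\qquad
 \int u\,dV=1,\qquad \int|F|^2\,dV=\frac{\pi}{\eta N}.
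\end{equation}
The middle identity is spectral averaging \cite{avg}. Together with (A) it gives $\langle uY\rangle\le\rho\langle Y\rangle$ for every $Y\ge0$ that does not depend on $V$. In particular $\langle u\rangle\le\rho$ and, as in the proof of Minami's estimate \cite{Minami},
\begin{equation}\label{minami}
 \langle u\,\im R_{rr}\rangle\le\pi\rho\,n_r(z),\qquad n_r(z):=\pi^{-1}\langle\im R_{rr}(z)\rangle .
\end{equation}
We have $\int n_r\,dE\le1$. Under (B), spectral averaging at the site $r$ also gives $n_r\le\rho$.

Finally, for any nonreal $z'$ the resolvent identity reads $\psi_{z'}-\psi_z=(z'-z)R(z)\psi_{z'}$. Since $\|R(\bar z)\delta_r\|^2=\im R_{rr}(z)/\eta$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{key}
 \frac{|\psi_{z'}(r)-\psi_z(r)|^2}{N(z')}\le\frac{|z'-z|^2}{\eta}\,\im R_{rr}(z).
\end{equation}
We use this twice: with $z'$ closer to the real axis than $z$, and with $z'=\bar z$.

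\section{Density correlation function at two different times}

The Heisenberg time of a set $\Lambda$ is of order $\rho|\Lambda|$. The first theorem says that the weight of $\Lambda$ cannot grow much after that time.

\begin{theorem}\label{t:two}
Assume (A). For every finite $\Lambda$, every $z=E+i\eta$ and every $0<\eta'<\eta$,
\begin{equation}\label{two}
 \cD_\Lambda(z)\ \ge\ \frac12\int k(x)\,\cD_\Lambda(E+x+i\eta')\,dx-\pi\rho\eta\,n_\Lambda(z),
 \qquad k(x)=\frac{\eta^2\,\Pi_{\eta-\eta'}(x)}{x^2+\eta^2+\eta'^2},
\end{equation}
and $\int k\ge\frac12$. Consequently
\begin{equation}\label{two-int}
 P_\Lambda(\eta)\ \ge\ \tfrac14P_\Lambda(\eta')-\pi\rho\eta|\Lambda| .
\end{equation}
\end{theorem}

\begin{proof}
Put $z'=E+x+i\eta'$ and
\[
 M^2=\frac{x^2+\eta^2+\eta'^2}{\eta^2}=\frac{|z-z'|^2+|\bar z-z'|^2}{2\eta^2}\ge1 .
\]
For real $\varepsilon$, the identity
\[
 (z-\bar z)(\varepsilon-z')=(z'-\bar z)(\varepsilon-z)+(z-z')(\varepsilon-\bar z)
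\]
shows that $|\varepsilon-z'|\le M|\varepsilon-z|$. By Eq.~(\ref{N}), $N(z)\le M^2N(z')$. Also $|z-z'|\le M\eta$, so Eq.~(\ref{key}) gives
\[
 M^{-2}q_{z'}(r)\le2q_z(r)+2\eta\im R_{rr}(z).
\]
The same argument gives this bound with $q_{\bar z'},q_{\bar z}$ in place of $q_{z'},q_z$. Multiply both bounds by $\Pi_{\eta-\eta'}(x)u(z')$ and integrate over $x$, using $\int\Pi_{\eta-\eta'}(x)u(z')\,dx=u(z)$. Averaging with Eqs.~(\ref{ident}) and (\ref{minami}) and summing over $\Lambda$ proves Eq.~(\ref{two}).

With $a=(\eta^2+\eta'^2)^{1/2}\le\eta+\eta'$, one has $\int k=\eta^2/[a^2+a(\eta-\eta')]\ge\frac12$. Integration over $E$ now gives Eq.~(\ref{two-int}).
\end{proof}

\begin{corollary}\label{c:plateau}
Assume (A). If $P_r(\eta)\le\gamma_r/\eta$ for all $\eta>0$, then $\sup_\eta P_r(\eta)\le8\sqrt{\pi\rho\gamma_r}$.
\end{corollary}

\begin{proof}
Let $\eta_*=\sqrt{\gamma_r/(\pi\rho)}$. Above $\eta_*$ use the hypothesis. Below it use Eq.~(\ref{two-int}) with $\eta=\eta_*$.
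\end{proof}

So at each single site, a late-time density of order $b/r^d$ requires a growth rate at least of order $b^2/r^{2d}$. These are the two asymptotic forms found by KYSC.

\section{Spectral entropy and return probability}

Fix an energy window, that is, a smooth compactly supported $\chi\ge0$ normalized by $\langle\int\chi\,d\mu\rangle=1$. Put
\[
 p_r(\eta)=\int\chi(E)\,\cD_r(E+i\eta)\,dE,\qquad m(\eta)=\sum_rp_r(\eta).
\]
Then $m(\eta)\to1$ as $\eta\to0$. Set $\bar\rho=\rho\max\chi$; under (B) one may instead take $\bar\rho=\rho^2\int\chi$. In either case $\rho\int\chi\,n_r\,dE\le\bar\rho$.

The return probability is $p_0(\eta)$. The entropy of the local spectrum at resolution $\eta$ is
\[
 \cS(\eta)=-\int\chi\,\big\langle u\ln(\pi\eta u)\big\rangle\,dE .
\]
It is nonnegative because $\pi\eta u\le1$. Let $\alpha_1^\pm$ be the upper and lower limits of $\cS(\eta)/\ln(1/\eta)$ as $\eta\to0$; these are the information dimensions of the local spectrum. Let $\alpha_2^\pm$ be the upper and lower limits of $\ln p_0(\eta)/\ln\eta$. The law $p_0\propto T^{-d_2/d}$ means $\alpha_2^\pm=d_2/d$. Since $|F|\ge\pi u$, Jensen's inequality gives
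\begin{equation}\label{jensen}
 p_0\ge\int\chi\,\langle\pi\eta u^2\rangle\,dE\ge m\,e^{-\cS/m},\qquad\text{and so}\qquad\alpha_2^\pm\le\alpha_1^\pm .
\end{equation}

Introduce
\[
 \lambda(z)=\frac{\eta F'(z)}{\im F(z)},\qquad \vartheta(\eta)=\int\chi\,\big\langle u\,(1-|\lambda|^2)\big\rangle\,dE .
\]
The number $|\lambda|\le1$ is the hyperbolic derivative of $F$. Its use as a probe of the fine structure of a measure comes from function theory \cite{AAN,IN}. The next lemma, a Poisson-kernel analogue of de Bruijn's identity \cite{Stam}, identifies $\vartheta$ as the entropy gained per unit of $\ln T$.

\begin{lemma}\label{l:entropy}
For $0<\eta\le1$, $\ \cS(\eta)=\int_\eta^1\vartheta(s)\,ds/s+O(1)$. The bound on the error depends only on $\chi$.
\end{lemma}

\begin{proof}
Let $f=-u\ln(\pi\eta u)$ and $\Delta=\partial_E^2+\partial_\eta^2$. The function $u$ is harmonic and $\eta|\nabla u|=|\lambda|u$. Therefore
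\[
 \Delta f=\frac{u(1-|\lambda|^2)}{\eta^2}-\frac{2\,\partial_\eta u}{\eta},\qquad
 \cS''=\frac{\vartheta}{\eta^2}-\frac{2m'}{\eta}-\int\chi''\langle f\rangle\,dE .
\]
We have $0\le f\le1/(e\pi\eta)$. Also $|m'|\le\sup|\partial_\eta\Pi_\eta*\chi|$, which is bounded because $|\kappa\hat\chi(\kappa)|$ is integrable. Thus $\cS''=\vartheta/\eta^2+O(1/\eta)$. Since $|\partial_\eta f|\le(f+2u)/\eta$, both $\cS(1)$ and $\cS'(1)$ are $O(1)$. Taylor's formula gives
\[
 \cS(\eta)=O(1)+\int_\eta^1(s-\eta)\,\cS''(s)\,ds .
\]
It remains to note that $\eta\int_\eta^1\vartheta\,ds/s^2\le\max\chi$.
\end{proof}

Although $\vartheta$ is a nonlinear functional of $\mu$, the averaged function $\cD$ controls it from both sides. Define
\begin{equation}\label{ptilde}
 \tilde p_r(\eta)=\int\chi\,(1+\eta^2\Delta)\cD_r\,dE=p_r+\eta^2p_r''+\eta^2\int\chi''\,\cD_r\,dE .
\end{equation}
If $\cD_r$ is constant, then $\tilde p_r=p_r$. If it follows the L\'evy law $\cD_r\propto1/\eta$, then $\tilde p_r=3p_r$.

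\begin{theorem}\label{t:sandwich}
Assume (A). For every $\eta>0$ we have $\tilde p_r\ge0$ and
\begin{equation}\label{sandwich}
 \frac12\sum_r\big(\sqrt{\tilde p_r}-\sqrt{p_r}\big)^2\ \le\ \vartheta(\eta)\ \le\ 4\sum_{r\ne0}\min\{p_r,\ \pi\bar\rho\eta\}.
\end{equation}
The left inequality does not use (A).
\end{theorem}

\begin{proof}
\emph{Upper bound.} We have $F'=(G(\bar z)\delta_0,G(z)\delta_0)$ and $\|G\delta_0\|^2=\im F/\eta$. Hence $|\lambda|=|(\psi_{\bar z},\psi_z)|/N$, and
\[
 1-|\lambda|^2\le2(1-|\lambda|)\le\sum_{r\ne0}\frac{|\psi_{\bar z}(r)-\psi_z(r)|^2}{N}.
\]
The site $0$ drops out because both vectors equal $1$ there. Each term is at most $2q_z(r)+2q_{\bar z}(r)$. By Eq.~(\ref{key}) with $z'=\bar z$, it is also at most $4\eta\im R_{rr}(z)$. Multiply by $\chi u$, integrate over $E$ and average. By Eqs.~(\ref{ident}) and (\ref{minami}), the two bounds become $4p_r$ and $4\pi\bar\rho\eta$.

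\emph{Lower bound.} The vector $\phi=G(z)\delta_0$ is holomorphic in $z$, with $\phi'=G(z)\phi$. Differentiation gives
\[
 (1+\eta^2\Delta)\big(\eta|\phi(r)|^2\big)=\eta\,|\phi(r)+2i\eta\phi'(r)|^2=\eta\,|(U\phi)(r)|^2,\qquad U=\frac{H-\bar z}{H-z}.
\]
The operator $U$ is unitary and $(\phi,U\phi)=F'$. For $G(\bar z)\delta_0$ the same holds with $U^*$ and $\overline{F'}$. It follows that $\tilde p_r\ge0$ and $\sum_r\tilde p_r=m$. Apply the Cauchy--Schwarz inequality jointly in the energy, the disorder and the choice of $z$ or $\bar z$. Then apply the triangle inequality to the sum over $r$. This gives
\[
 \sum_r\sqrt{p_r\tilde p_r}\ \ge\ \frac\eta\pi\int\chi\,\langle|F'|\rangle\,dE=\int\chi\,\langle u|\lambda|\rangle\,dE\ \ge\ m-\vartheta ,
\]
which is the left inequality.
\end{proof}

\section{L\'evy amplitude and fractal dimension}

Let $\Omega_d$ be the volume of the unit ball, and recall that $T=1/(2\eta)$. The L\'evy amplitude is
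\begin{equation}\label{A}
 A=\limsup_{T\to\infty}\ \sup_{r}\ \frac{|r|^{2d}\,p_r}{T}\in[0,\infty].
\end{equation}
For the first-order profiles of KYSC, it equals the coefficient in Eq.~(\ref{levy}).

\begin{theorem}\label{t:main}
Assume (A), and let $\alpha=\alpha_1^+$, so that $\alpha\ge\alpha_2^+$. Then
\begin{equation}\label{main}
 A\ \ge\ \frac{\alpha^2}{32\pi\,\Omega_d^2\,\bar\rho}.
\end{equation}
Moreover, whatever the shape of the tail,
\begin{equation}\label{weight}
 \limsup_{T\to\infty}\sum_{|r|^d>xT}p_r\ \ge\ \frac\alpha8\qquad\text{for}\quad x=\frac{\alpha}{4\pi\Omega_d\bar\rho}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:entropy}, $\alpha\le\limsup_{\eta\to0}\vartheta$. Suppose $A<A'<\infty$. For large $T$, Theorem~\ref{t:sandwich} gives
\[
 \vartheta\le\frac1T\sum_{r\ne0}\min\Big\{\frac{4A'T^2}{|r|^{2d}},\,2\pi\bar\rho\Big\}.
\]
This is a Riemann sum in the variable $r/T^{1/d}$. It converges to
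\[
 \Omega_d\int_0^\infty\min\{4A'/y^2,\,2\pi\bar\rho\}\,dy=4\Omega_d\sqrt{2\pi\bar\rho A'} ,
\]
which proves Eq.~(\ref{main}). The same theorem gives
\[
 \vartheta\le2\pi\bar\rho\,\Omega_dx+o(1)+4\sum_{|r|^d>xT}p_r .
\]
The first term equals $\alpha/2$, and Eq.~(\ref{weight}) follows.
\end{proof}

The converse concerns a region whose weight grows at most linearly in time and reaches a fixed value $w$.

\begin{theorem}\label{t:converse}
Let $a\ge w>0$. Suppose that for every small $\eta$ there is a set $\Lambda=\Lambda(\eta)$ with
\[
 p_\Lambda(\eta)\ge w,\qquad p_\Lambda(s)\le a\eta/s\quad\text{for }\ \eta\le s\le8a\eta/w .
\]
Then, even without (A),
\[
 \alpha_1^-\ \ge\ \frac{w^2}{64\,a\ln(8a/w)} .
\]
\end{theorem}

\begin{proof}
Fix $\eta$, and put $f=p_\Lambda$ and $Q=4a/w$. Let $\ell$ be the linear function that agrees with $f$ at $Q\eta$ and $2Q\eta$. Since $f\ge0$, we have $\ell(\eta)\le2f(Q\eta)\le w/2$. The interpolation error is
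\[
 f(\eta)-\ell(\eta)=\int_\eta^{Q\eta}(s-\eta)f''\,ds+\frac{Q-1}{Q}\int_{Q\eta}^{2Q\eta}(2Q\eta-s)f''\,ds .
\]
Hence $w/2\le\int_\eta^{2Q\eta}|s^2f''|\,ds/s$.

By Theorem~\ref{t:sandwich} and the triangle inequality in $\ell^2(\Lambda)$, $|\sqrt{\tilde p_\Lambda}-\sqrt f|\le\sqrt{2\vartheta}$. Equation~(\ref{ptilde}) then gives
\[
 |s^2f''|\le2\sqrt{2\vartheta f}+2\vartheta+s^2\max|\chi''| .
\]
Put $I=\int_\eta^{2Q\eta}\vartheta\,ds/s$. Since $\int_\eta^{2Q\eta}f\,ds/s\le a$, the Cauchy--Schwarz inequality yields
\[
 w/2\le2\sqrt{2aI}+2I+O(\eta^2).
\]
If $I\le w^2/(64a)$, the first two terms on the right add up to less than $0.39\,w$. So $I>w^2/(64a)$ for all small $\eta$. Sum over consecutive intervals of ratio $2Q$ and apply Lemma~\ref{l:entropy}.
\end{proof}

For a profile of the KYSC form with $\Lambda=\{|r|\ge bT\}$, both $a$ and $w$ are of order $b$. Theorems~\ref{t:main} and \ref{t:converse} then confine $\alpha_1^\pm$ between two multiples of $b$, using nothing but that profile.

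Theorem~\ref{t:sandwich} is informative even when the fractal dimension vanishes.

\begin{corollary}\label{c:moments}
Assume (A), and suppose that the continuous part $\mu_c$ of $\mu$ has $\langle\int\chi\,d\mu_c\rangle>0$. Then for all $q,\epsilon>0$ there are arbitrarily large $T$ with
\[
 M_q(T):=\sum_r|r|^qp_r\ \ge\ T^{q/d}(\ln T)^{-1-q/d-\epsilon}.
\]
\end{corollary}

\begin{proof}
Split the last sum in Eq.~(\ref{sandwich}) at $|r|^{d+q}=TM_q$. This gives $\vartheta\le C(M_q/T^{q/d})^{d/(d+q)}$. If the claim failed, $\cS$ would therefore stay bounded, by Lemma~\ref{l:entropy}. On the other hand, for $\Phi\ge0$,
\begin{equation}\label{atoms}
 \int\chi\,u\,\Phi(\pi\eta u)\,dE=\int d\mu(\varepsilon)\int dy\,\Pi_1(y)\,\chi(\varepsilon+\eta y)\,\Phi\big(\pi\eta u(\varepsilon+\eta y+i\eta)\big).
\end{equation}
As $\eta\to0$, the argument of $\Phi$ tends to $\mu(\{\varepsilon\})/(1+y^2)$, which is zero for $\mu_c$-almost every $\varepsilon$. With $\Phi=-\ln$, Fatou's lemma gives $\cS\to\infty$.
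\end{proof}

\section{An almost diagonal Gaussian ensemble that attains the bound}

Label the sites $n=0,1,2,\dots$ in order of nondecreasing $|r|$, so that $n/|r|^d\to\Omega_d$. Let $H$ be real symmetric, with independent centered Gaussian entries and
\begin{equation}\label{ens}
 \langle H_{nn}^2\rangle=1,\qquad\langle H_{jn}^2\rangle=\sigma_n^2\quad(j<n).
\end{equation}
Assumption (B) holds with $\rho=(2\pi)^{-1/2}$. For $\sigma_n=b/n$, the hopping between $r$ and $r'$ is of order $b/\max(|r|,|r'|)^d$.

\begin{theorem}\label{t:example}
There are absolute constants $b_0,c>0$ with the following property. If $\sigma_n>0$ is nonincreasing and $n\sigma_n\le b_0$, then for all $\eta>0$
\begin{align}
 &\cD_n(z)\le\pi\rho^2\sigma_n^2/\eta,\qquad P_n(\eta)\le\pi\rho\sigma_n^2/\eta&&(n\ge1),\label{ex-tail}\\
 &\cD_0(z)\le\rho\exp\Big(-c\sum_{n:\,\sigma_n\ge\eta}\sigma_n\Big)&&(|E|\le1).\label{ex-return}
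\end{align}
\end{theorem}

\begin{proof}
Below, $C$ denotes absolute constants, and $b_0\le1$.

\emph{Step 1: the operator.} Let $W_k$ contain the hopping terms with $2^k\le\max(j,n)<2^{k+1}$. Wick's rule gives $\langle\operatorname{tr}W_k^4\rangle\le C2^{3k}2^{-4k}$, so $\sum_k\|W_k\|<\infty$ almost surely. Thus $H$ is a bounded perturbation of its diagonal. Let $F_n,N_n$ be the functions $F,N$ for the corner of $H$ on the sites $0,\dots,n$. Then $N_n\to N$ almost surely along $n=2^k-1$.

\emph{Step 2: the tail.} A superscript $(n)$ means that the site $n$ is removed. We have
\[
 G_{n0}=-G_{nn}\sum_{j\ne n}H_{nj}G^{(n)}_{j0},\qquad G_{nn}=(H_{nn}-\zeta)^{-1},
\]
where $\im\zeta\ge\eta$ and $\zeta$ does not depend on $H_{nn}$. The average of $|G_{nn}|^2$ over $H_{nn}$ is therefore at most $\pi\rho/\eta$. The entries $H_{nj}$ are independent of $G^{(n)}$ and have variances at most $\sigma_n^2$. Hence
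\[
 \cD_n\le\rho\sigma_n^2\big\langle\|G^{(n)}\delta_0\|^2\big\rangle=\pi\rho\sigma_n^2\langle u^{(n)}\rangle/\eta .
\]
Since $\langle u^{(n)}\rangle\le\rho$ and $\int u^{(n)}dE=1$, this proves Eq.~(\ref{ex-tail}).

\emph{Step 3: adding one site.} We trade the new site for a shift of the complex energy, in the spirit of the method of characteristics for resolvents \cite{vSW}. Let
\[
 g(z)=\big\langle(H_{nn}-z)^{-1}\big\rangle=i\int_0^\infty e^{izt-t^2/2}\,dt .
\]
In the upper half-plane $|g|\le2$ and $|g'|\le1$. On the rectangle $\mathcal R=\{|E|\le2,\ 0<\eta\le1\}$ we have $\im g\ge c_0>0$.

Let $K\ge4$ and $\sigma=\sigma_n$. Take $z\in\mathcal R$ with $\eta\ge K\sigma$, and put $z'=z+\sigma^2g(z)$. In this step $G$ and $F=F_{n-1}$ refer to the corner $0,\dots,n-1$. Let $h=(H_{jn})_{j<n}$, and let $\mathbb E$ be the average over $h$ and $H_{nn}$ only. The Schur formula gives
\[
 X:=F_n(z)-F(z)=\frac{\xi^2}{H_{nn}-\zeta},\qquad\xi=h^TG(z)\delta_0,\qquad\zeta=z+h^TG(z)h .
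\]
Here $\im\zeta\ge\eta$ and $|\zeta-z|\le\|h\|^2/\eta$. The matrix $G$ is symmetric and $\|G\delta_0\|^2\le|F|/\eta$, so
\[
 \mathbb E\,\xi^2=\sigma^2F'(z),\qquad\mathbb E|\xi|^4\le3\sigma^4|F(z)|^2/\eta^2,\qquad\mathbb E\|h\|^4\le3n^2\sigma^4 .
\]
Averaging first over $H_{nn}$ gives $\mathbb EX=\mathbb E[\xi^2g(\zeta)]$ and $\mathbb E|X|^2\le(\pi\rho/\eta)\,\mathbb E|\xi|^4$. Therefore
\begin{equation}\label{moments}
 |\mathbb EX-\sigma^2g(z)F'(z)|\le\frac{3n\sigma^4}{\eta^2}|F(z)|,\qquad
 \mathbb E|X|^2\le\frac{C\sigma^4}{\eta^3}|F(z)|^2 .
\end{equation}
The resolvent identity gives
\[
 |F(z')-F(z)-\sigma^2g(z)F'(z)|=|z'-z|^2\,\big|\big(G(z)G(z')G(z)\big)_{00}\big|\le\frac{4\sigma^4}{\eta^2}|F(z)| .
\]
On the segment from $z$ to $z'$, whose length is at most $\eta/2$, we have $|F'/F|\le1/\eta$. Hence $|F(z)|\le2|F(z')|$.

Put $x=\sigma^2/\eta\le\frac14$. Both $n\sigma^4/\eta^2$ and $\sigma^4/\eta^3$ are at most $x/K$. Combining the estimates,
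\[
 \mathbb E|F_n(z)|^2\le|\mathbb EF_n(z)|^2+\mathbb E|X|^2\le(1+Cx/K)\,|F_{n-1}(z')|^2 .
\]
This holds for every value of $H_{00}$, and $z'$ is not random. Integrate over $H_{00}$ with Lebesgue measure, use the last identity of Eq.~(\ref{ident}), and average over the remaining entries. With $J_n=\langle1/N_n\rangle$ and $\im z'\ge\eta(1+c_0x)$, the result is
\[
 J_n(z)\le\frac{1+Cx/K}{1+c_0x}\,J_{n-1}(z').
\]
Fix $K$ so that $C/K\le c_0/2$. Then
\begin{equation}\label{step}
 J_n(z)\le\exp\Big(-\frac{c_0\sigma_n^2}{4\eta}\Big)J_{n-1}(z').
\end{equation}

\emph{Step 4: iteration.} Put $b_0=1/(4K)$. Let $|E|\le1$ and $\eta\le\sigma_1$; for larger $\eta$, Eq.~(\ref{ex-return}) is just $\cD_0\le\rho$. Take $L$ with $K\sigma_L\le\eta$ and set $z_L=z$. For $n=L,\dots,2$, obtain $z_{n-1}$ from $z_n+\sigma_n^2g(z_n)$ by raising its imaginary part to $K\sigma_{n-1}$ if it is smaller than that. By Eq.~(\ref{N}), raising the imaginary part does not decrease $J_{n-1}$.

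The accumulated shift is small, because
\[
 \sum_{j\ge n}\sigma_j^2\le\int_0^\infty\min\{\sigma_n,b_0/y\}^2\,dy=2b_0\sigma_n .
\]
By induction, $|\re z_n|\le2$ and
\[
 K\sigma_n\le\im z_n\le\max\{\eta,K\sigma_n\}+2\sum_{j>n}\sigma_j^2\le\max\{\eta,K\sigma_n\}+\sigma_n\le1 .
\]
So Eq.~(\ref{step}) applies at each of $z_L,\dots,z_1$. When $\sigma_n\ge\eta$ we have $\im z_n\le2K\sigma_n$, and the factor gained is at most $e^{-c\sigma_n}$ with $c=c_0/(8K)$. The other factors are at most $1$, and $J_0=1$. Letting $L=2^k-1\to\infty$ bounds $\langle1/N(z)\rangle$ by the exponential in Eq.~(\ref{ex-return}). Finally, $\cD_0=\langle u/N\rangle\le\rho\langle1/N\rangle$.
\end{proof}

To compare with Section~V, take $\chi$ proportional to a fixed bump that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. The measure $\mu$ has mean $H_{00}$ and variance $\|v\|^2$, with $\langle\|v\|^2\rangle\le2b_0^2\le1/128$. By Chebyshev's inequality, $\langle\mu([-\frac12,\frac12])\rangle$ is bounded below by an absolute constant. Hence $\bar\rho=\rho^2\int\chi$ lies between two positive absolute constants.

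\begin{corollary}\label{c:sharp}
For $\sigma_n=b/n$ with any $0<b\le b_0$,
\[
 cb\le\alpha_2^-\le\alpha_1^+\le8\pi\bar\rho\,b,\qquad
 \frac{c^2b^2}{32\pi\Omega_d^2\bar\rho}\le A\le\frac{2\pi\bar\rho\,b^2}{\Omega_d^2}.
\]
Thus Eq.~(\ref{main}) is optimal up to an absolute factor, even with $\alpha$ replaced by $\alpha_2^-$. For $q<d$, the power $1+q/d$ of the logarithm in Corollary~\ref{c:moments} is also optimal.
\end{corollary}

\begin{proof}
Equation~(\ref{ex-return}) gives $\cD_0\le\rho(\eta/b)^{cb}$ for $\eta\le b$, so $\alpha_2^-\ge cb$. Equation~(\ref{ex-tail}) gives $p_n\le2\pi\bar\rho b^2T/n^2$. No fixed site contributes to Eq.~(\ref{A}), so the upper bound on $A$ follows. Theorem~\ref{t:main} and Eq.~(\ref{jensen}) give the other bounds.

For the last claim take $\sigma_n=b_0/[n\ln(n+2)]$. Then $\sum\sigma_n=\infty$, so $p_0\to0$. By Eq.~(\ref{jensen}), and by Fatou's lemma in Eq.~(\ref{atoms}) with $\Phi(y)=y$, the measure $\mu$ almost surely has no atoms where $\chi>0$. Corollary~\ref{c:plateau} and Eq.~(\ref{ex-tail}) give $p_n\le C\min\{\sigma_n,T\sigma_n^2\}$. Splitting $\sum n^{q/d}p_n$ at $n=T/\ln T$ yields $M_q=O\big(T^{q/d}(\ln T)^{-1-q/d}\big)$.
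\end{proof}

\section{Comparison with random walks on fractals}

In the Wegner--Grossmann walks the scaling variable is $r^{d_w}/t$. Tuning the jump rates makes $d_w$ as large as one wishes while keeping the L\'evy tail \cite{WG,KYSC}. One might hope to extend the KYSC correspondence by finding a disordered Hamiltonian for each of these walks. The scaling argument of Wegner \cite{Wegner} suggests that this is impossible, and Theorem~\ref{t:two} proves it for $d_w>d$.

\begin{corollary}\label{c:walk}
Assume (B). Let $d_w>d$ and $\Lambda_L=\{L\le|r|<2L\}$. Suppose that one-parameter scaling holds at an energy $E_c$, in the sense that for every $\zeta$ in the upper half-plane
\[
 \lim_{L\to\infty}\cD_{\Lambda_L}\big(E_c+\zeta L^{-d_w}\big)=s(\im\zeta).
\]
Then $s$ vanishes identically.
\end{corollary}

\begin{proof}
Apply Eq.~(\ref{two}) with $E=E_c$, $\eta=yL^{-d_w}$ and $\eta'=y'L^{-d_w}$, where $y'<y$. Its last term is $O(L^{d-d_w})$, because $n_r\le\rho$. Rescaling $x$ and using Fatou's lemma gives $s(y')\le4s(y)$.

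The shells $\Lambda_{2^jL}$ are disjoint, and $\sum_r\cD_r\le\rho$. Evaluating this sum at $E_c+iy'L^{-d_w}$ and letting $L\to\infty$ gives $\sum_{j\ge1}s(2^{jd_w}y')\le\rho$. Every term is at least $s(y')/4$, so $s(y')=0$.
\end{proof}

No assumption is made here on the hopping, the spectral type or the shape of $s$.

\section{Conclusion}

We have obtained three results on the relation between the two regimes of critical quantum diffusion.

{\bf (i)} With one random on-site energy of bounded density, the L\'evy amplitude is at least a constant times $(d_2/d)^2$. The ensemble (\ref{ens}) attains this order for all small $b$. So the quadratic relation (\ref{virial}) can be improved at most by a constant factor. We have not determined the best constant. Our example is not translation invariant; for the power-law banded ensemble itself, Eq.~(\ref{virial}) is quoted from the virial expansion and is not proved here.

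{\bf (ii)} The averaged density correlation function bounds the growth of the spectral entropy from both sides, Eq.~(\ref{sandwich}). In particular, a L\'evy tail of nonvanishing weight forces a positive information dimension. We do not claim this converse for $d_2$.

{\bf (iii)} After the Heisenberg time of a region, its weight can grow at most by a factor of four, up to the error in Eq.~(\ref{two-int}). When all sites are random, the fixed-energy form of this bound excludes one-parameter scaling with $d_w>d$.

The general inequalities also hold for the three-dimensional Anderson model with a bounded single-site density. In any fixed energy window of positive information dimension, Eq.~(\ref{weight}) places a finite fraction of the packet at $r^3\gtrsim t$ for arbitrarily large times. They do not determine how the critical scaling function decays at $r^3\gg t$, because $A$ is a supremum over all distances and may be attained at $r^3\sim t$.

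\end{document}
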